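# Exact order of the risk of penalized splines for every regression function, under doubling conditions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine, up to constant factors, the average mean squared error of a penalized spline of degree $p$ with a derivative penalty of order $q\le p$, separately for each regression function. The bounds are nonasymptotic and assume no smoothness. They require that the knots be quantiles of a doubling measure and that the design follow a doubling measure down to a fixed fraction of the local bandwidth. The number of knots must exceed a constant, and the penalty parameter must not exceed the sample size. The squared bias is then equivalent to the squared spline approximation error plus a weighted sum of squared local least squares residuals. For smooth functions, quasi-uniform knots and regular designs, this lowers both shrinkage bias terms of Claeskens et al. (2009) to orders that are attained. Under the doubling conditions and for $p\ge 2q-1$, one regression spline on a subset of the knots is as accurate as the penalized spline, up to a constant, for all functions at once. This fails for every $p<2q-1$.

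*Some key words:* Boundary bias; Converse inequality; Doubling measure; Mean squared error; Penalized spline; Regression spline.

## 1. INTRODUCTION

A penalized spline is a least squares fit from a spline space, regularized by a roughness penalty (O'Sullivan, 1986; Eilers & Marx, 1996). Its accuracy depends on the sample size $n$, the number of knots $K$, the penalty parameter $\lambda$ and the regression function $f$. This paper finds that dependence up to constant factors, under doubling conditions on the knots and the design.

The two limiting cases are well understood for smooth functions. Zhou et al. (1998) give the bias and variance of regression splines. For smoothing splines, Rice & Rosenblatt (1983) and Utreras (1988) showed that the boundary usually dominates the bias, and Silverman (1984) described how the bandwidth varies with the design density. Converse results, which infer regularity from a rate of convergence, are available for spectral regularization methods (Hohage & Weidling, 2017). In approximation theory, a lower bound on the error of a method by a modulus of smoothness at a single scale is called a strong converse inequality (Ditzian & Ivanov, 1993).

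For penalized splines of degree $p$ with a penalty of order $q$, Claeskens et al. (2009, Theorem 1) introduced a quantity $K_q\asymp K(\lambda/n)^{1/(2q)}$. For quasi-uniform knots and a positive design density, they bounded the average mean squared error by a multiple of

$$
\begin{cases}
K/n+K^{-2p-2}+\lambda^2K^{2q}/n^2, & K_q<1,\ f\in C^{p+1},\\
n^{-1}(\lambda/n)^{-1/(2q)}+K^{-2q}+\lambda/n, & K_q\ge1,\ f\in W^q.
\end{cases}\tag{1}
$$

Xiao (2019) extended this theory to other penalties and to the supremum norm. Huang & Su (2021) treated concave likelihoods and all feasible combinations of degree, penalty order and smoothness. Bach (2026) obtained optimal rates for a related eigenbasis smoother. These risk bounds are upper bounds under smoothness assumptions, so they do not decide which of two estimators is better for a given function. Equivalent kernels give pointwise expansions for smooth functions and equidistant knots (Li & Ruppert, 2008; Wang et al., 2011; Schwarz & Krivobokova, 2016). The Demmler–Reinsch expansion gives the error exactly, but through eigenvectors that are in general not explicit.

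Our main result replaces (1) by matching upper and lower bounds for every $f$, expressed through local least squares fits with at most $2q$ parameters. The design density may vanish or be unbounded, the knots need not be quasi-uniform, and $K$ may exceed $n$. The breakpoint between the two regimes becomes local, so that both can occur in one fit. We deduce sharp forms of (1), and show that under our conditions few knots are always as good as many, up to a constant, precisely when $p\ge2q-1$.

## 2. ESTIMATION WITH PENALIZED SPLINES

### 2·1. *Model and notation*

Let $Y_i=f(x_i)+\varepsilon_i$ $(i=1,\dots,n)$, with fixed $x_i\in[0,1]$ and uncorrelated errors of mean zero and variance $\sigma^2>0$. The function $f:[0,1]\to\mathbb R$ is arbitrary. Write $Q_n$ for the empirical measure of the design, and

$$\langle u,v\rangle_n=\int uv\,dQ_n,\qquad \|u\|_{n,I}^2=\int_Iu^2\,dQ_n,\qquad \|u\|_n=\|u\|_{n,[0,1]}.$$

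Let $P_r$ denote the polynomials of degree at most $r$, and $W^r$ the $L_2$ Sobolev space of order $r$.

Fix integers $1\le q\le p$ and knots $0=\kappa_0<\dots<\kappa_{K+1}=1$. Let $S$ be the space of $C^{p-1}$ splines of degree $p$ with these knots. The estimator $\hat f$ minimizes

$$\sum_{i=1}^n\{Y_i-s(x_i)\}^2+\lambda J(s,s),\qquad J(u,v)=\int_0^1u^{(q)}v^{(q)}\,dx,$$

over $s\in S$. Put $\alpha=\lambda/n$. We write $Hu\in S$ for the fit to the values $u(x_i)$, and also $H$ for the $n\times n$ smoother matrix. Then

$$\mathrm{AMSE}(\hat f)=E\|\hat f-f\|_n^2=\frac{\sigma^2}{n}\operatorname{tr}(H^2)+\|f-Hf\|_n^2 .$$

### 2·2. *Knots, design and cells*

For $D\ge1$, call a probability measure $\mu$ on $[0,1]$ *$D$-regular* if, for all nondegenerate intervals $I\subset I'\subset[0,1]$,

$$D^{-1}\left(\frac{|I|}{|I'|}\right)^{D}\le\frac{\mu(I)}{\mu(I')}\le D\left(\frac{|I|}{|I'|}\right)^{1/D}.\tag{2}$$

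This is a quantitative form of the doubling property. It holds, for some $D$, for every beta density and every density bounded away from zero and infinity.

**(B1)** Some $D$-regular measure gives mass $1/(K+1)$ to each knot interval.

Knots with a bounded ratio of largest to smallest spacing satisfy (B1), with a piecewise constant density. So do the quantiles of any regular measure.

Let $Q$ be a $D$-regular measure, which will describe the design, and let $L$ be a constant. A *run* is an interval $I$ whose endpoints are knots. Writing $K(I)$ for the number of knot intervals in $I$, set

$$\Psi(I)=\min\{K(I)/L,\ Q(I)|I|^{2q-1}/\alpha\},$$

where the second term is infinite if $\alpha=0$. We assume $K\ge L$ and $\lambda\le n$, so that $\Psi([0,1])\ge1$.

Starting from $t_0=0$, let $t_j$ be the first knot with $\Psi([t_{j-1},t_j])\ge1$. When no further such knot exists, move the last point found, $t_m$, to $1$. The intervals $I_j=[t_{j-1},t_j)$, with $I_m$ closed, are the *cells*. Partitions that balance mass against length in this way go back to Birman & Solomjak (1967). Define

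$$h_j=|I_j|,\qquad w_j=Q(I_j),\qquad \theta_j=\frac{\alpha}{w_jh_j^{2q-1}}\in[0,1].$$

The length $h_j$ acts as a local bandwidth. The design condition involves a second constant $N$.

**(B2)** For every $j$ and every interval $I\subset I_j$ with $|I|\ge h_j/N$, we have $D^{-1}Q(I)\le Q_n(I)\le DQ(I)$.

Nothing is assumed at finer scales. In particular, knot intervals may be empty where the cells contain many of them.

### 2·3. *Local residuals*

Let $\Pi$ be the $L_2[0,1]$ projection onto the splines of degree $p-q$ with the same knots, and let

$$\mathcal M=\{s\in S:\ s^{(q)}=\Pi\pi\text{ for some }\pi\in P_{q-1}\}.$$

This space has dimension at most $2q$, contains $P_q$, and depends on neither $\lambda$ nor the design. If $p\ge2q-1$, then $\Pi\pi=\pi$ and $\mathcal M=P_{2q-1}$.

For $1\le j<m$, define the *window* $W_j=I_j\cup I_{j+1}$ and put $\mathcal M_j=\mathcal M$. At the boundary put $W_0=I_1$, $W_m=I_m$, $\mathcal M_0=\mathcal M_m=P_{q-1}$ and $\theta_0=\theta_1$. Finally, let

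$$e(f)=\min_{s\in S}\|f-s\|_n,\qquad d_j(f)=\min_{g\in\mathcal M_j}\|f-g\|_{n,W_j}\quad(j=0,\dots,m).$$

For cubic splines with $q=2$, $d_j(f)$ is the residual norm from fitting a cubic on an interior window, or a straight line on a boundary window. Sums of such residuals are discrete counterparts of moduli of smoothness; see DeVore & Lorentz (1993).

## 3. AVERAGE MEAN SQUARED ERROR FOR AN ARBITRARY FUNCTION

**THEOREM 1.** *There are constants $L$, $N$ and $C$, depending only on $p$ and $D$, with the following property. Let $1\le q\le p$, $K\ge L$ and $0\le\lambda\le n$, and assume (B1) and (B2). Then $\hat f$ is unique, and*

*(a) $C^{-1}m\le\operatorname{tr}(H^2)\le\operatorname{tr}(H)\le Cm$;*

*(b) for every function $f$,*

$$C^{-1}\|f-Hf\|_n^2\le e(f)^2+\sum_{j=0}^m\theta_j^2d_j(f)^2\le C\|f-Hf\|_n^2 .$$

*Hence, with constants depending only on $p$ and $D$,*

$$\mathrm{AMSE}(\hat f)\asymp\frac{\sigma^2m}{n}+e(f)^2+\sum_{j=0}^m\theta_j^2d_j(f)^2.\tag{3}$$

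The three terms in (3) correspond to variance, approximation bias and shrinkage bias. The constants do not involve $f$, which may therefore be discontinuous or change with $n$. Subject to the same assumptions, the theorem includes regression splines, with $\lambda=0$, and smoothing splines, with $p=2q-1$ and knots at the design points.

The weight $\theta_j$ is a local version of $\min(1,K_q^{2q})$. Where it is small, the cell contains a bounded number of knots, and these set the bandwidth. Where the cell contains many knots, $\theta_j\asymp1$ and the penalty sets the bandwidth.

## 4. RATES FOR SMOOTH FUNCTIONS

In this section $n\to\infty$ with $f$ and $\sigma$ fixed, and constants may depend on them. Let $h=\max\{K^{-1},(\lambda/n)^{1/(2q)}\}$.

**(C)** The ratio of largest to smallest knot spacing is bounded, $h\to0$, and $\sup_x|Q_n[0,x]-Q[0,x]|=o(h)$ for a fixed $Q$ with density bounded away from zero and infinity.

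When $K\to\infty$ and $\lambda/n\to0$, condition (C) is weaker than the conditions of Claeskens et al. (2009), who require $K=o(n)$ and a discrepancy of order $o(K^{-1})$.

**COROLLARY 1.** *Assume (C).*

*(a) If $f\in W^r$ for an integer $1\le r\le q$, then $\mathrm{AMSE}(\hat f)=O\{(nh)^{-1}+h^{2r}\}$.*

*(b) If $f\in C^{p+1}[0,1]$, then $\mathrm{AMSE}(\hat f)=O(R_n)$, where*

$$R_n=\begin{cases}K/n+K^{-2p-2}+\lambda^2K^{2q-1}/n^2,&\lambda K^{2q}\le n,\\ n^{-1}(\lambda/n)^{-1/(2q)}+(\lambda/n)^{1+1/(2q)},&\lambda K^{2q}>n.\end{cases}$$

*(c) If, in addition to (b), $f\notin P_p$ and $f^{(q)}$ is nonzero at $0$ or at $1$, then $\mathrm{AMSE}(\hat f)\asymp R_n$. In that case the rate $n^{-(2p+2)/(2p+3)}$ is attained if and only if*

$$K\asymp n^{1/(2p+3)},\qquad\lambda=O\{n^{(p-q+5/2)/(2p+3)}\}.$$

Parts (a) and (b) imply (1). For $f\in C^{p+1}$, they lower both of its shrinkage terms by a factor of order $h$, and part (c) shows that no further reduction is possible. The order $(\lambda/n)^{1+1/(2q)}$ is the one known for smoothing splines (Rice & Rosenblatt, 1983; Utreras, 1988).

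For example, let $p=3$ and $q=2$, with $f$ as in (c). The rate $n^{-8/9}$ is attained exactly when $K\asymp n^{1/9}$ and $\lambda=O(n^{7/18})$, whereas (1) covers only $\lambda=O(n^{1/3})$. With $\lambda K^4>n$, the best rate is $n^{-5/6}$.

Outside (C), the exponents can change.

**COROLLARY 2.** *Let $x_i=(i/n)^{1/(\beta+1)}$ with $\beta\ge0$, so that the design density is proportional to $x^\beta$. Let the knots be equidistant, $1\le\lambda=o(n)$ and $\lambda K^{2q}\ge n$. If $f\in C^{p+1}[0,1]$ and $f^{(q)}(0)\ne0$, then*

$$\mathrm{AMSE}(\hat f)\asymp n^{-1}(\lambda/n)^{-1/(2q)}+(\lambda/n)^{1+1/(2q+\beta)}.$$

## 5. COMPARISON WITH REGRESSION SPLINES

Claeskens et al. (2009) recommend few knots after comparing the two upper bounds in (1). The lower bound in Theorem 1 allows the risks themselves to be compared. For a subset $\kappa'$ of the interior knots, let $\hat f_{\kappa'}$ be the unpenalized least squares spline of degree $p$ with those knots.

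**THEOREM 2.** *(a) Let $p\ge2q-1$ and let the assumptions of Theorem 1 hold. There is a subset $\kappa'$ of at most $Cm$ knots, depending on neither $f$ nor $\sigma$, such that*

$$\mathrm{AMSE}(\hat f_{\kappa'})\le C\,\mathrm{AMSE}(\hat f)\quad\text{for all }f\text{ and }\sigma.$$

*Here $C$ depends only on $p$ and $D$.*

*(b) Let $q\le p<2q-1$, $x_i=i/n$ and $\lambda=n^{(2q+1)/(4q+1)}$, with $K\asymp n^{q/(4q+1)}$ equidistant knots. Fix $\sigma$ and a nonzero $f\in C^{2q}[0,1]$ that vanishes near $0$ and $1$. Then, for some $c>0$ and all large $n$,*

$$\mathrm{AMSE}(\hat f)=O\{n^{-4q/(4q+1)}\},\qquad\min_{\kappa'}\mathrm{AMSE}(\hat f_{\kappa'})\ge cn^{-(2p+2)/(2p+3)},$$

*so the conclusion of (a) fails by a power of $n$.*

The closest precedents for (a) concern ridge regression. Dhillon et al. (2013) showed that least squares on the leading principal components has at most four times the ridge risk. Bach (2013) proved relative risk bounds for penalized fits on randomly sampled kernel columns. In Theorem 2 the competitor is an ordinary regression spline, obtained by thinning the knots deterministically.

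## 6. DISCUSSION

Under (B1) and (B2), formula (3) reduces the order of the risk to a question about approximating $f$. It supports the advice to use few knots when $p\ge2q-1$, which includes cubic splines with a second order penalty. For lower degrees, that advice is wrong for some smooth functions.

The constants $L$, $N$ and $C$ have not been optimized, and (3) does not rank estimators whose risks have the same order. We have treated nonrandom $K$ and $\lambda$ and the integrated derivative penalty. Difference penalties, data-driven tuning and designs violating (B2) are not covered.

## APPENDIX. TECHNICAL DETAILS

The symbols $C$, $\lesssim$ and $\asymp$ involve constants depending only on $p$ and $D$, except in the proofs of the corollaries and of Theorem 2(b). Until $L$ is fixed in the proof of Lemma 3, no such constant depends on $L$.

Let $\Delta_l$ denote the knot intervals, half-open like the cells. Let $\tilde\Delta_l$ be the union of $\Delta_l$ and the $p$ knot intervals on each side of it, as far as these exist. We use two published results, both valid for arbitrary knots with constants depending only on $p$.

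**(R1)** There is $\gamma\in(0,1)$ such that, for $x\in\Delta_i$ and $y\in\Delta_l$, the kernel of $\Pi$ is bounded in absolute value by $C\gamma^{|i-l|}$ divided by the length of the convex hull of $\Delta_i\cup\Delta_l$ (Passenbrunner & Shadrin, 2014, Lemma 2.1). Hence

$$\sup_{\Delta_i}|\Pi u|\le C\sum_l\gamma^{|i-l|}\sup_{\Delta_l}|u|.$$

**(R2)** There is a linear projection $\mathcal I$ of $C[0,1]$ onto $S$ with $\sup_{\Delta_l}|\mathcal Iu|\le C\sup_{\tilde\Delta_l}|u|$. It is given by the local dual functionals of the B-splines (Schumaker, 1981, Theorem 4.41).

We also use Markov's inequality, $\sup_I|u'|\le2r^2|I|^{-1}\sup_I|u|$ for $u\in P_r$. For $u\in W^r$ with Taylor polynomial $\pi\in P_{r-1}$ at a point of $I$, the integral remainder gives

$$\sup_I(u-\pi)^2\le|I|^{2r-1}\int_I(u^{(r)})^2.\tag{A1}$$

Four lemmas precede the proofs of the theorems. Put $\eta=(D/L)^{1/D}$, and take $L$ large enough that $\eta\le1/\{12(p+1)\}$.

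**LEMMA 1.** *(i) The convex hull of $\Delta_i\cup\Delta_l$ has length at most $\{D(1+|i-l|)\}^D|\Delta_i|$.*

*(ii) If $\Delta_l\subset I_j$, then $\{DK(I_j)\}^{-D}\le|\Delta_l|/h_j\le\eta$.*

*(iii) $1\le\Psi(I_j)\le C_0$, where $C_0=3^{D+2p}D$.*

*(iv) The convex hull $I_{jk}$ of $I_j\cup I_k$ satisfies*

$$|I_{jk}|/h_j+Q(I_{jk})/w_j+K(I_{jk})/K(I_j)\le C(1+|j-k|)^C.$$

*Proof.* Parts (i) and (ii) follow by applying (2) to the measure in (B1), using $K(I_j)\ge L$. For runs $I\subset I'$ with length ratio $x=|I|/|I'|$, (2) also gives

$$D^{-1}x^{D+2p}\le\Psi(I)/\Psi(I')\le Dx^{1/D}.\tag{A2}$$

By construction, a cell is a union of at most three runs with $\Psi\le1$: a run just short of the threshold, one knot interval, and possibly the final remainder. One of these has length at least $h_j/3$, so (A2) gives (iii).

Some cell in $I_{jk}$ has length at least $|I_{jk}|/(1+|j-k|)$. Thus $\Psi(I_{jk})\le DC_0(1+|j-k|)^{D+2p}$. Since $1\le\Psi(I_j)\le D(h_j/|I_{jk}|)^{1/D}\Psi(I_{jk})$, the first ratio in (iv) is bounded as claimed. The other two follow from (2). □

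In particular, neighbouring cells have comparable values of $h_j$, $w_j$, $K(I_j)$ and $\theta_j$.

Say that a window is of *type A* if it contains a cell with $K(I_k)\le C_0L$, and of *type B* otherwise. By Lemma 1(iv), there is $C_1\ge C_0$ such that all cells in windows of type A have $K(I_k)\le C_1L$. Call any cell with $K(I_k)\le C_1L$ *coarse*. By Lemma 1(iii),

$$\theta_j\ge1/C_0\quad\text{if }W_j\text{ is of type B, or if }I_j\text{ is not coarse}.\tag{A3}$$

We take $N=(4p+1)(DC_1L)^D$.

**LEMMA 2.** *Suppose that $Q_n(I')\ge Q(I')/D$ for all subintervals $I'$ of an interval $I$ with $|I'|=|I|/(4p+1)$. Then*

$$Q(I)\sup_Iu^2\le C\|u\|_{n,I}^2\qquad(u\in P_{2p}),\tag{A4}$$

$$Q(I)|I|^{2l}\inf_I(u^{(l)})^2\le C\|u\|_{n,I}^2\qquad(u\in C^l(I),\ l\le2p).\tag{A5}$$

*Under (B2), this applies to every cell and to every knot interval in a coarse cell.*

*Proof.* Cut $I$ into $4p+1$ equal parts. Each has $Q_n$-measure at least $Q(I)/C$, and so contains a point where $Q(I)u^2\le C\|u\|_{n,I}^2$. The odd-numbered parts supply $2p+1$ such points, at mutual distances at least $|I|/(4p+1)$. Lagrange interpolation at these points gives (A4). The divided difference of $u$ at $l+1$ of them equals $u^{(l)}(\xi)/l!$ for some $\xi\in I$, which gives (A5). The last assertion follows from Lemma 1(ii) and the choice of $N$. □

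Define $\langle u,v\rangle_\alpha=\langle u,v\rangle_n+\alpha J(u,v)$, with seminorm $\|\cdot\|_\alpha$. The normal equations are

$$\langle Hu,v\rangle_\alpha=\langle u,v\rangle_n\qquad(v\in S).\tag{A6}$$

On each cell define

$$|v|_k^2=w_k\Big\{\sup_{I_k}v^2+h_k^{2q-1}\int_{I_k}(v^{(q)})^2\Big\}.$$

By (B2) and the Cauchy–Schwarz inequality,

$$\|v\|_{n,I_k}^2\le D|v|_k^2,\qquad\alpha\Big|\int_{I_k}u^{(q)}v^{(q)}\Big|\le\theta_k|u|_k|v|_k.\tag{A7}$$

**LEMMA 3.** *For a suitable $L=L(p,D)$:*

*(i) $|v|_k\lesssim\|v\|_{n,I_k}$ for all $v\in\mathcal M$ and all $k$;*

*(ii) $|v|_k\lesssim\|v\|_{n,I_k}$ for all $v\in S$ if $I_k$ is coarse;*

*(iii) $\sum_k|v|_k^2\lesssim\|v\|_\alpha^2$ for all $v\in S$.*

*Proof.* (i) Let $v^{(q)}=\Pi\pi$ with $\pi\in P_{q-1}$. For $x\in\Delta_i\subset I_k$ and $y\in\Delta_l$, Lemma 1 gives $|y-x|\le\eta h_k\{D(1+|i-l|)\}^D$. Expanding $\pi$ about $x$ and using Markov's inequality,

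$$|\pi(y)-\pi(x)|\le C\eta(1+|i-l|)^{Dq}\sup_{I_k}|\pi|.$$

Since $\Pi$ reproduces constants, (R1) applied to $\pi-\pi(x)$ yields

$$\sup_{I_k}|\Pi\pi-\pi|\le C\eta\sup_{I_k}|\pi|.$$

Let $u\in P_{2q-1}$ satisfy $u^{(q)}=\pi$ and share the derivatives of $v$ of orders $0,\dots,q-1$ at $t_{k-1}$. Put $M=\sup_{I_k}|u|$. Markov's inequality gives $\sup_{I_k}|\pi|\le Ch_k^{-q}M$. Hence $\sup_{I_k}|v-u|\le C\eta M$ and $|v|_k\le Cw_k^{1/2}M$. By (A4) and (B2),

$$w_k^{1/2}M\le C\|u\|_{n,I_k}\le C\|v\|_{n,I_k}+C\eta w_k^{1/2}M.$$

These constants do not depend on $L$. We now fix $L$ so that the last coefficient $C\eta$ is at most $1/2$, which proves (i).

(ii) Each knot interval $\Delta$ in a coarse cell has $|\Delta|\asymp h_k$ and $Q(\Delta)\asymp w_k$. Apply (A4) and Markov's inequality on each of them.

(iii) Suppose $I_k$ is not coarse, and let $\pi\in P_{q-1}$ be the Taylor polynomial of $v$ at $t_{k-1}$. By (A1) and (A3),

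$$w_k\sup_{I_k}(v-\pi)^2\le w_kh_k^{2q-1}\int_{I_k}(v^{(q)})^2\le C_0\alpha\int_{I_k}(v^{(q)})^2.$$

Applying (A4) to $\pi$ gives $|v|_k^2\lesssim\|v\|_{n,I_k}^2+\alpha\int_{I_k}(v^{(q)})^2$. For coarse cells the same bound follows from (ii). Sum over $k$. □

The next lemma gives a partition of unity within $S$. Joining local approximants in this manner is the idea of the partition of unity method (Melenk & Babuška, 1996).

Choose smooth functions $0\le\psi_k\le1$, equal to zero to the left of the middle third of $I_k$ and to one to its right, with $|\psi_k^{(l)}|\le Ch_k^{-l}$ for $l\le q$. For $v\in S$ put $T_kv=\mathcal I(\psi_kv)$ for $1\le k\le m$. Also put $T_0v=v$, $T_{m+1}v=0$ and $U_j=T_j-T_{j+1}$.

**LEMMA 4.** *Let $v\in S$.*

*(i) For $1\le k\le m$, we have $T_kv=0$ on $[0,t_{k-1}+h_k/6]$, $T_kv=v$ on $[t_k-h_k/6,1]$, and $|T_kv|_k\lesssim|v|_k$.*

*(ii) We have $v=\sum_{j=0}^mU_jv$. The spline $U_jv$ vanishes outside $W_j$, satisfies $|U_jv|_k\lesssim|v|_k$, and has $J(g,U_jv)=0$ for all $g\in\mathcal M_j$.*

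*Proof.* Any $p+1$ knot intervals in $I_k$ have total length at most $h_k/6$. If $\Delta$ meets the first interval in (i), then $\psi_kv=0$ on $\tilde\Delta$. If it meets the second, then $\psi_kv=v$ on $\tilde\Delta$. So (R2) gives the two identities. For all remaining $\Delta$, the set $\tilde\Delta$ lies in the closure of $I_k$. Therefore

$$\sup_{I_k}|T_kv|\lesssim\sup_{I_k}|v|.\tag{A8}$$

For such $\Delta$, subtract from $\psi_kv$ a Taylor polynomial of degree $q-1$, which $\mathcal I$ reproduces. Markov's inequality, (R2), (A1) and Lemma 1(i) give

$$\int_\Delta\{(T_kv)^{(q)}\}^2\lesssim\int_{\tilde\Delta}\{(\psi_kv)^{(q)}\}^2.$$

Sum over $\Delta$ and use Leibniz's rule together with

$$w_kh_k^{2l-1}\int_{I_k}(v^{(l)})^2\lesssim|v|_k^2\qquad(0\le l\le q).$$

This last inequality follows by applying Markov's inequality to the Taylor polynomial of $v$, and (A1) to the derivatives of the remainder. This proves (i).

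Only the orthogonality in (ii) is not immediate from (i). It is trivial for $j=0$ and $j=m$. Otherwise $U_jv$ vanishes near $0$ and $1$, and its $q$th derivative lies in the range of $\Pi$. If $g^{(q)}=\Pi\pi$, then $J(g,U_jv)=\int\pi\,(U_jv)^{(q)}=0$, by $q$ integrations by parts. □

*Proof of Theorem 1.* By Lemma 3(iii), $\|\cdot\|_\alpha$ is a norm on $S$, so the estimator is unique. The matrix $H$ is symmetric with eigenvalues in $[0,1]$.

*Variance.* For $x_i\in I_k$, Lemma 3(iii) gives

$$H_{ii}=\sup_{0\ne v\in S}\frac{v(x_i)^2}{n\|v\|_\alpha^2}\lesssim\frac1{nw_k}.$$

Thus $\operatorname{tr}(H)\lesssim m$ by (B2).

For the lower bound let $v_j=U_j1$. This spline equals one on a sixth of each cell $I_k\subset W_j$, so $\|v_j\|_n^2\gtrsim w_k$. Also $\alpha J(v_j,v_j)\lesssim w_k$, by (A7) and Lemma 4. The $v_j$ with even $j$ have disjoint supports. They therefore span a space of dimension at least $m/2$ on which $\|v\|_\alpha\lesssim\|v\|_n$. For nonzero $v$ in this space, (A6) gives

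$$\langle v,Hv\rangle_n=\|Hv\|_\alpha^2\ge\frac{\langle Hv,v\rangle_\alpha^2}{\|v\|_\alpha^2}=\frac{\|v\|_n^4}{\|v\|_\alpha^2}\gtrsim\|v\|_n^2 .$$

By the minimax principle, at least $m/2$ eigenvalues of $H$ exceed a positive constant. This proves (a).

*Upper bound on the bias.* Let $s_0\in S$ attain $e(f)$ and let $g_j\in\mathcal M_j$ attain $d_j(f)$. Set

$$a_j=\|f-s_0\|_{n,W_j}+\theta_jd_j(f),\qquad A^2=\sum_{j=0}^ma_j^2\lesssim e(f)^2+\sum_{j=0}^m\theta_j^2d_j(f)^2.$$

Put $z_j=s_0$ if $W_j$ is of type A, and $z_j=g_j$ otherwise. By (A3), Lemma 3(ii) and $\theta_j\le1$,

$$\|f-z_j\|_{n,W_j}\lesssim a_j,\qquad\theta_j|z_j-g_j|_k\lesssim a_j\quad(I_k\subset W_j).$$

The cell $I_k$ belongs to both $W_{k-1}$ and $W_k$. Either it is coarse, or both windows are of type B and $z_k-z_{k-1}\in\mathcal M$. In both cases Lemma 3 gives

$$|z_k-z_{k-1}|_k\lesssim a_{k-1}+a_k.\tag{A9}$$

Define

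$$s=z_0+\sum_{k=1}^mT_k(z_k-z_{k-1})\in S.$$

On $I_k$ this equals $z_{k-1}+T_k(z_k-z_{k-1})$. For $j\in\{k-1,k\}$, Lemma 4 and (A9) give $|s-z_j|_k\lesssim a_{k-1}+a_k$, and hence

$$\|f-s\|_{n,I_k}+\theta_k|s-g_j|_k\lesssim a_{k-1}+a_k.\tag{A10}$$

In particular, $\|f-s\|_n\lesssim A$. For $v\in S$, Lemma 4(ii), (A7), (A10) and Lemma 3(iii) yield

$$\alpha|J(s,v)|=\alpha\Big|\sum_{j=0}^mJ(s-g_j,U_jv)\Big|\lesssim\sum_{k=1}^m(a_{k-1}+a_k)|v|_k\lesssim A\|v\|_\alpha.$$

For $v=s-Hs$, (A6) shows that $\|v\|_\alpha^2=\alpha J(s,v)$, so $\|s-Hs\|_n\lesssim A$. Since $u\mapsto u-Hu$ is a contraction in $\|\cdot\|_n$,

$$\|f-Hf\|_n\le\|f-s\|_n+\|s-Hs\|_n\lesssim A.$$

*Lower bound on the bias.* Let $r=f-Hf$. Clearly $e(f)\le\|r\|_n$, which settles the case $\alpha=0$. Suppose $\alpha>0$. By (A6), $\alpha J(Hf,v)=\langle r,v\rangle_n$ for $v\in S$, so $r$ is orthogonal to $P_{q-1}$. Taylor's formula at zero then gives $\langle r,v\rangle_n=\int_0^1Gv^{(q)}$, where

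$$G(t)=\int_{(t,1]}\frac{(x-t)^{q-1}}{(q-1)!}\,r(x)\,dQ_n(x).$$

Every spline of degree $p-q$ is $v^{(q)}$ for some $v\in S$. Therefore

$$\alpha(Hf)^{(q)}=\Pi G.\tag{A11}$$

For $0\le j\le m$, define $\pi_j\in P_{q-1}$ by

$$\pi_j(t)=\sum_{k>j}\int_{I_k}\frac{(x-t)^{q-1}}{(q-1)!}\,r(x)\,dQ_n(x).$$

Then $\pi_m=0$, and $\pi_0=0$ by orthogonality. In $h_j$, $w_j$ and $I_{jk}$, read the index $j=0$ as $1$. For $t\in I_k$, the difference $G(t)-\pi_j(t)$ involves only design points in $I_{jk}$. The Cauchy–Schwarz inequality, (B2) and Lemma 1(iv) give

$$\sup_{I_k}|G-\pi_j|\lesssim h_j^{q-1}w_j^{1/2}(1+|j-k|)^C\|r\|_{n,I_{jk}}.$$

If $\Delta_i\subset W_j$, then $\sum_{\Delta_l\subset I_k}\gamma^{|i-l|}\lesssim\gamma^{|j-k|}$. Hence, by (R1),

$$\sup_{W_j}|\Pi(G-\pi_j)|\lesssim h_j^{q-1}w_j^{1/2}\rho_j,\qquad\rho_j=\sum_{k=1}^m\gamma^{|j-k|}(1+|j-k|)^C\|r\|_{n,I_{jk}}.\tag{A12}$$

For fixed $l$, each cell lies in at most $|l|+2$ of the sets $I_{j,j+l}$. Minkowski's inequality therefore gives $\sum_j\rho_j^2\lesssim\|r\|_n^2$.

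Let $g$ satisfy $g^{(q)}=\Pi\pi_j/\alpha$ and share the derivatives of $Hf$ of orders $0,\dots,q-1$ at $t_j$. Then $g\in\mathcal M_j$, also for $j=0$ and $j=m$. By (A11), (A12) and $q$ integrations,

$$\|Hf-g\|_{n,W_j}\lesssim w_j^{1/2}h_j^q\,\alpha^{-1}h_j^{q-1}w_j^{1/2}\rho_j=\rho_j/\theta_j.$$

It follows that $\theta_jd_j(f)\lesssim\|r\|_{n,W_j}+\rho_j$. Squaring and summing completes the proof of (b). □

*Proof of Corollary 1.* Under (C), condition (B1) holds and $Q$ is regular, for a fixed $D\ge2$. Lemma 1(iii) gives $\min(Kh_j,h_j^{2q}/\alpha)\asymp1$. Thus

$$h_j\asymp w_j\asymp h,\qquad m\asymp h^{-1},\qquad\theta_j\asymp\alpha h^{-2q}.$$

The ratio $Q_n(I)/Q(I)$ tends to one uniformly over intervals longer than any fixed multiple of $h$. So Theorem 1 applies for large $n$.

For (a), inequality (A1) gives $d_j(f)^2\lesssim h^{2r}\int_{W_j}(f^{(r)})^2$. With (R2), it also gives $\sup_\Delta(f-\mathcal If)^2\lesssim K^{1-2r}\int_{\tilde\Delta}(f^{(r)})^2$. Since $Q_n(\Delta)\lesssim h$, we obtain $e(f)^2\lesssim h^{2r}$. Now use (3).

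For (b), Taylor approximation and (R2) give $e(f)\lesssim K^{-p-1}$. Since $P_q\subset\mathcal M$, interior windows have $d_j(f)^2\lesssim h^{2q+3}$. The two boundary windows have $d_j(f)^2\lesssim h^{2q+1}$. Hence

$$\mathrm{AMSE}(\hat f)\lesssim(nh)^{-1}+K^{-2p-2}+\alpha^2h^{1-2q}\asymp R_n.$$

Here, when $\lambda K^{2q}>n$, the middle term is at most $h^{2q+1}=\alpha^2h^{1-2q}$.

For (c), apply (A5) with $l=q$ to $f-g$, where $g\in P_{q-1}$, on the two end cells. This gives $d_0(f)^2+d_m(f)^2\gtrsim h^{2q+1}$. If $h=K^{-1}$, Lemma 2 also applies to every knot interval. On a fixed proportion of these, $|f^{(p+1)}|$ is bounded away from zero, so (A5) with $l=p+1$ gives $e(f)^2\gtrsim K^{-2p-2}$. Thus $\mathrm{AMSE}(\hat f)\asymp R_n$.

If $\lambda K^{2q}>n$, then $R_n\gtrsim n^{-(2q+1)/(2q+2)}$, which is of larger order than $n^{-(2p+2)/(2p+3)}$. Otherwise, bounding each term of $R_n$ by the latter rate gives exactly the stated conditions on $K$ and $\lambda$. These conditions in turn imply $\lambda K^{2q}/n\to0$. □

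*Proof of Corollary 2.* Let $Q[0,x]=x^{\beta+1}$, which is regular because $Q[a,b]\asymp(b-a)b^\beta$. A coarse cell has $w_j\lesssim h_j\lesssim K^{-1}\le\alpha^{1/(2q)}$, and so $\theta_j\gtrsim1$. Together with (A3), this shows that $w_jh_j^{2q-1}\asymp\alpha$ for all cells.

Now $h_j^{\beta+1}\le w_j\lesssim h_j$, with equality on the left for $j=1$. Hence

$$\alpha^{1/(2q)}\lesssim h_j\lesssim h_1\asymp\alpha^{1/(2q+\beta)}.$$

Cells meeting $[1/2,1]$ have $h_j\asymp\alpha^{1/(2q)}$, so $m\asymp\alpha^{-1/(2q)}$. Condition (B2) holds for large $n$, since $|Q_n(I)-Q(I)|\le2/n$ and $nw_j\ge\lambda h_j^{1-2q}\to\infty$ uniformly in $j$.

As in the previous proof, $d_0(f)^2\asymp w_1h_1^{2q}\asymp\alpha h_1$ and $d_m(f)^2\lesssim\alpha h_m$. The interior windows contribute $O(\alpha\sum_jh_j^3)=O(\alpha h_1^2)$. Finally, $e(f)^2\lesssim K^{-2p-2}\lesssim\alpha h_1$. Substitute in (3). □

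*Proof of Theorem 2.* (a) Keep all cell endpoints and all knots in coarse cells. In any other cell $I_k$, move from left to right, keeping the first knot at distance at least $\eta h_k$ from the last one kept. This leaves at most $Cm$ knots, with spacings at most $2\eta h_k$ in $I_k$. Let $S'$ be the resulting spline space and $\mathcal I'$ its projection from (R2).

Take $s$, $z_j$ and $A$ from the proof of Theorem 1. On coarse cells put $s'=s$. On any other cell $I_k$, both $z_{k-1}$ and $z_k$ lie in $\mathcal M=P_{2q-1}\subset S'$, and we put

$$s'=z_{k-1}+\mathcal I'\{\psi_k(z_k-z_{k-1})\}.$$

Since $2\eta(p+1)\le1/6$, the two identities of Lemma 4(i) and the bound (A8) hold for $\mathcal I'$, with the same proof. Thus $s'=z_k$ near each $t_k$, and so $s'\in S'$. By (A8)–(A10), $\|f-s'\|_n\lesssim A$. Consequently,

$$\mathrm{AMSE}(\hat f_{\kappa'})\le\frac{\sigma^2\dim S'}{n}+\|f-s'\|_n^2\lesssim\frac{\sigma^2m}{n}+A^2\lesssim\mathrm{AMSE}(\hat f),$$

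where the last step is the lower bound in Theorem 1.

(b) Condition (C) holds with $h\asymp n^{-1/(4q+1)}$ and $K^{-1}\asymp h^q$. For large $n$, $d_0(f)=d_m(f)=0$. Also $e(f)\lesssim K^{-p-1}\lesssim h^{2q}$.

Let $u\in P_{2q-1}$ be the Taylor polynomial of $f$ at $t_j$, and put $\pi=u^{(q)}$. The derivative of $\pi$ is bounded on $[0,1]$, uniformly in $j$, so (R1) gives $\sup|\Pi\pi-\pi|\lesssim K^{-1}$. Integrating $q$ times from $t_j$ produces $g\in\mathcal M$ with $\sup_{W_j}|g-u|\lesssim h^{2q}$. Hence $\sum_jd_j(f)^2\lesssim h^{4q}$, and (3) gives the upper bound.

Now let $\kappa'$ have $K'$ knots. For large $n$, every knot interval contains more than $p$ design points, so the variance term of $\hat f_{\kappa'}$ is $\sigma^2(K'+p+1)/n$. Since $f$ is not a polynomial, $|f^{(p+1)}|$ is bounded away from zero on some fixed interval. Cut this interval into $2K'+2$ equal parts. At least $K'+1$ of them have no knot of $\kappa'$ in their interior. Their lengths are at least a multiple of $K^{-1}$, and $K=o(n)$, so Lemma 2 applies to them. By (A5), the squared bias is at least a multiple of $(K'+1)^{-2p-2}$. Minimizing the sum of the two terms over $K'$ gives the lower bound. Finally, $2p+2<4q$, so the two rates differ by a power of $n$. □
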